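# MULTI-OBJECTIVE ASSIGNMENT WITH UNIFORM RANDOM COSTS: THE NUMBER OF EFFICIENT SOLUTIONS AND THE COST OF GENERATING THEM ALL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the growth rate of the efficient set of the $n\times n$ assignment problem with a fixed number $k\ge2$ of objectives and independent costs uniform on $[0,1]$. With probability tending to one, and also in expectation, the number of efficient solutions is $|E|=n^{3(k-1)/2}$ up to a power of $\log n$. We then find how many integer programs two general methods solve on these instances. With probability tending to one, the recursive method of Özlen and Azizoğlu solves $|E|^{k/2+o(1)}$ programs, while the search region method solves only $|E|$ times a power of $\log n$. Their worst case bounds are $O(|E|^{k-1})$ and $O(|E|^{\lfloor k/2\rfloor})$. A comparison with published tri-objective data is included.

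**Keywords:** Multiple objective programming, Integer programming, Assignment problem, Probabilistic analysis

## 1. Introduction

General methods for Multi-Objective Integer Programming generate the efficient set $E$ by solving a sequence of single objective integer programs (IPs). They are analyzed through worst case bounds in terms of $|E|$, and they are commonly tested on assignment problems with random costs. The bounds say neither how large $E$ is on such instances nor how many IPs will really be solved.

Özlen and Azizoğlu (2009) develop a recursion on the number of objectives that solves $O(|E|^{k-1})$ IPs. They illustrate it on a small random tri-objective assignment problem and anticipate larger savings over the classical ε-constraint method on larger instances. Dächert and Klamroth (2015) show that $O(|E|)$ IPs suffice for three objectives. Klamroth et al. (2015) obtain $O(|E|^{\lfloor k/2\rfloor})$ for the search region method. This order is attained by suitable outcome sets; see Joswig and Loho (2020).

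The size of $E$ under random costs is studied in smoothed analysis. Röglin and Teng (2009) prove a polynomial bound for every binary program with fixed $k$. Moitra and O'Donnell (2012) and Brunsch and Röglin (2015) improve it, and their results give $O(n^{4(k-1)})$ for the $n\times n$ assignment problem. Goyal and Rademacher (2011) give average case lower bounds for other feasible sets. We know of no earlier determination of the growth exponent of the whole efficient set of the random assignment problem, even for two objectives.

We show that, for fixed $k$ and independent costs uniform on $[0,1]$, this exponent is $3(k-1)/2$. For three objectives the answer is thus $n^3$ up to logarithms, where the general bound is $n^8$. We also find the exponent of the number of IPs for both methods. In particular, on these instances the search region method is within a power of $\log n$ of one IP per efficient solution, for every fixed $k$.

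The exponent has a short explanation. Scale the costs so that a typical entry used by a good assignment costs about 1. The frontier then has extent about $n$ in each of $k-1$ directions. The cheapest changes to an assignment use cycles of length about $\sqrt n$ and cost about $n^{-1/2}$, as the scaling predicted by Aldous and Percus (2003) suggests. We prove that such cycles can be combined to come within about $n^{-1/2}$ of every point of the frontier, and that efficient outcomes do not cluster on a finer scale.

Section 2 defines the problem and states the main theorem. Section 3 studies one weighted sum of the objectives. Section 4 compares the problem with its linear relaxation. Section 5 counts the efficient solutions and the IPs. Section 6 gives numerical illustrations, and Section 7 concludes.

## 2. Random *K*-Objective Assignment (RKOA) Problem

Let the cost vectors $c_{ij}$, $1\le i,j\le n$, be independent and uniform on $[0,1]^k$. The problem is:

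(RKOA) Min $f(\pi)=(f_1(\pi),\dots,f_k(\pi))=\sum_{i=1}^n c_{i\pi(i)}$

s.t. $\pi$ is a permutation of $\{1,\dots,n\}$.

Let $Y$ be the set of outcomes $f(\pi)$. For vectors, $y\le y'$ and $y<y'$ mean that the inequality holds in every coordinate. Almost surely no two assignments tie in any objective, and we assume this throughout. So $\pi$ belongs to the efficient set $E$ if and only if no outcome satisfies $y<f(\pi)$.

For $l=(l_{j+1},\dots,l_k)$, consider the assignments with $f_r<l_r$ for all $r>j$. Let $E_j(l)$ consist of those that are efficient among them with respect to $f_1,\dots,f_j$. Thus $E_k=E$.

We state the method of Özlen and Azizoğlu (2009) for real costs. Their unit decrement of a bound becomes a strict inequality, and their tie-breaking weights are not needed.

**Procedure 2.1. Generating $E_j(l)$ (recursive method)**

Step 0. If $j=1$, solve the IP $\min\{f_1:f_r<l_r,\ r>1\}$, return its solution if there is one, and STOP. Otherwise let $l_j=n$.

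Step 1. Generate $E_{j-1}(l_j,l)$ by this procedure. If it is empty, STOP.

Step 2. Add this set to the output, let $l_j$ be its largest $f_j$ value, and go to Step 1.

Every member of $E_{j-1}(l_j,l)$ belongs to $E_j(l)$. The member of $E_j(l)$ with the largest $f_j$ below $l_j$ belongs to $E_{j-1}(l_j,l)$, since otherwise a member of that set would dominate it. Hence **Step 1 is executed exactly $|E_j(l)|+1$ times**: once with $l_j=n$, and once with $l_j=f_j(\pi)$ for each $\pi\in E_j(l)$.

For $Z\subseteq Y$, the set $U(Z)$ of *local upper bounds* consists of the maximal $u\in(\mathbb R\cup\{\infty\})^k$ such that no $y\in Z$ has $y<u$.

**Procedure 2.2. Generating $E$ (search region method)**

Step 0. Let $Z=\emptyset$.

Step 1. Select $u\in U(Z)$ whose IP has not been found infeasible. If there is none, STOP.

Step 2. Solve $\min\{\sum_r f_r:f<u\}$. If it is feasible, output the solution and add its outcome to $Z$. Go to Step 1.

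This procedure solves exactly $|E|+|U(Y)|$ IPs (Klamroth et al. 2015, Section 2.5).

**Theorem 2.1.** Fix $k\ge2$ and $\alpha>0$. There is a constant $C$, depending only on $k$, such that the following hold for the RKOA problem with probability tending to one as $n\to\infty$.

(a) $n^{3(k-1)/2}(\log n)^{-C}\le |E|\le n^{3(k-1)/2}(\log n)^{C}$.

(b) Procedure 2.2 solves at most $|E|(\log n)^C$ IPs.

(c) Procedure 2.1 solves between $|E|^{k/2-\alpha}$ and $|E|^{k/2+\alpha}$ IPs.

For large $n$, the bounds in (a) also hold for $\mathbb E|E|$ and for the expected number of IPs solved by Procedure 2.2.

In the proofs $d=k-1$ and $n$ is large. A *polylog* is a power of $\log n$ whose exponent depends only on $k$. We write $A\lesssim B$ if $A$ is at most $B$ times a polylog. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All estimates are uniform in the weight vector introduced next. The Euclidean norm is $|\cdot|$.

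## 3. Weighted Single Objective Assignment (WSOA) Problem

For a weight vector $\lambda\ge0$ let $D_r=\max(1,\lambda_r)$ and $a_r=\lambda_r/D_r$. We call $\lambda$ *normalized* if $\prod_rD_r=n$. Every nonzero weight vector has a normalized multiple. Fix a normalized $\lambda>0$ and consider:

(WSOA) Min $\lambda\cdot f(\pi)$.

Let $y^*$ be its optimal outcome, and put
$$\operatorname{gap}(y)=\lambda\cdot(y-y^*),\qquad \|y\|=\max_r D_r|y_r|.$$

While $\lambda$ is fixed we number the objectives so that $\lambda_1$ is largest. Then $D_1\ge n^{1/k}$ and $a_1=1$. For an entry $e=(i,j)$, the scaled cost $z_e=(D_rc^r_e)_{r\le k}$ is uniform on a box of volume $n$. We call $s_e=a\cdot z_e=\lambda\cdot c_e$ its *weighted cost*, and the vector $x_e$ of the last $d$ coordinates of $z_e$ its *side cost*. For each $r$ either $a_r=1$ or $D_r=1$, so every coordinate of $z_e$ is at most $\max(1,s_e)$.

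Let $g$ and $G$ be the density and distribution function of $s_e$. Given $s_e=s\le D_1$, the side cost is uniform on
$$V(s)=\Big\{x\in\prod_{r\ge2}[0,D_r]:\sum_{r\ge2}a_rx_r\le s\Big\},$$
and $g(s)=\operatorname{vol}V(s)/n$. So $g$ is nondecreasing up to $D_1$, and
$$\min(1,s/k)^d\le n\,g(s)\le\max(1,s)^d\qquad(0\le s\le D_1).\tag{3.1}$$

Set $T=\log^5n$, $K_1=2(T+1)^d$ and $\eta=1/(16K_1)$. An entry is *free* if $\eta\le s_e\le T$ and $x_e\in[0,\eta/k]^d$. Given all weighted costs, the set of free entries and the side costs of the other entries, the side costs of the free entries are independent and uniform on this cube.

Relabel the rows so that the identity is optimal, which does not change $Y$. Regard each entry $(i,j)$, $i\ne j$, as an arc of length $s_{ij}-s_{ii}$. Let $w_i$ be the distance from $i$ to $n$, shifted so that $\min_iw_i=0$. For $i<n$, let $\sigma(i)$ follow $i$ on its almost surely unique shortest path to $n$. The arcs $(i,\sigma(i))$ form a tree, and all other arcs are called *extra*.

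Define the *levels* $\tau_i=s_{ii}+w_i$ and the reduced costs $\bar s_{ij}=s_{ij}+w_j-\tau_i$. The reduced costs are nonnegative, they vanish on the diagonal and on the tree, and
$$\operatorname{gap}(f(\pi))=\sum_i\bar s_{i\pi(i)}.$$
The *increment* of arc $(i,j)$ is $x_{ij}-x_{ii}$. The increment of a path or cycle is the sum over its arcs.

Lemma 3.1 uses a standard expansion argument; compare Frieze and Sorkin (2007).

**Lemma 3.1.** W.o.p., $w_i\le T/2$ and $\tau_i\le T$ for all $i$, and $n/(8T^d)\le D_ry_r^*\le nT$ for all $r$.

**Proof.** Call $e$ cheap if $s_e\le\log^3n$. By (3.1), the probability that some $p\le n/2$ rows have their cheap entries in fewer than $3p/2$ columns is at most $n^{5p/2}\exp(-p(\log^3n-k)/4)$. So w.o.p. there is no such set of rows, and likewise of columns.

Growing neighborhoods forward from one vertex and backward from another now joins them by at most $6\log n$ cheap arcs. A cheap arc $(i,j)$ has $w_i-w_j\le\log^3n$, so $\max_iw_i\le6\log^4n\le T/2$. Each row has a cheap entry $(i,j)$, so $\tau_i\le s_{ij}+w_j\le T$.

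All coordinates of the $z_{ii}$ are therefore at most $T$. In the whole matrix, the number of entries with coordinate $r$ at most $1/(4T^d)$ and all other coordinates at most $T$ is binomial with mean at most $n/4$. W.o.p. it is at most $n/2$. The bounds on $y^*$ follow. ■

We next describe the law of the matrix given $w$. Mordant (2026) uses this change of variables for a single uniform objective.

Fix $w$ with $\min w_i=0$ and $\max w_i\le T/2$. For $0\le\tau\le T$ put
$$h_j(\tau)=\frac{g(\tau-w_j)}{1-G(\tau-w_j)},\qquad H=\sum_jh_j,\qquad S(\tau)=\prod_j\big(1-G(\tau-w_j)\big).$$
Each $h_j$ is nondecreasing and at most $K_1/n$, and $S(\tau)=\exp(-\int_0^\tau H)$.

A *step from $i$* selects $j\ne i$ and $\tau\in[0,T]$ with density proportional to $h_ih_jS$. It sets $s_{ii}=\tau-w_i$ and $s_{ij}=\tau-w_j$, and draws the two side costs independently from their conditional laws.

Let $Q$ be the following law with independent rows.

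- Row $i<n$ obtains $(\sigma(i),\tau_i)$ and the two corresponding entries from a step from $i$.
- Row $n$ selects $\tau_n\in[0,T]$ with density proportional to $h_nS$, and $s_{nn}=\tau_n-w_n$.
- Given these choices, the extra entries are independent, with their original laws conditioned on $s_{ij}>\tau_i-w_j$.

**Lemma 3.2.** Given $w$ and the event $\max_i\tau_i\le T$, the matrix has law $Q$ conditioned on $\sigma$ having no cycle.

**Proof.** The relabeled matrix has its original law conditioned on optimality of the identity. Fix an acyclic $\sigma$. Up to null sets, the identity is optimal with tree $\sigma$ exactly when the reduced costs determined by this tree are positive on all extra arcs.

The weighted costs of the $2n-1$ diagonal and tree entries are a linear function of $(w_i-w_n)_{i<n}$ and $(\tau_i-w_n)_{i\le n}$. This function has determinant $\pm1$, because these entries form a spanning tree on the rows and columns. In the new variables the density is proportional to
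$$\prod_i g(\tau_i-w_i)\prod_{i<n}g(\tau_i-w_{\sigma(i)})\prod_{(i,j)\text{ extra}}g(s_{ij})\,\mathbf 1[s_{ij}>\tau_i-w_j].$$
For fixed $w$ this is a product over rows. Integrating out the extra entries gives the densities that define $Q$. ■

Independent successive steps define a Markov chain on $\{1,\dots,n\}$ with
$$P(i,j)=\omega_{ij}/q_i\quad(j\ne i),\qquad \omega_{ij}=\int_0^Th_ih_jS,\qquad q_i=\sum_{j\ne i}\omega_{ij}.$$
Its stationary law is $\mu_i\propto q_i$. Since $h_ih_jS$ is symmetric in $i$ and $j$, reversing a stationary trajectory and negating its increments preserves its law.

**Lemma 3.3.** There is a polylog $K\ge\log n$ with $g(\eta)\ge1/(Kn)$ such that, for each $w$ as above, some set $J$ of at least $n/K+2$ vertices has the following properties. Call a level *high* if it is at least $\max_{j\in J}w_j+\eta$.

(a) $\exp(-K)\le P(i,j)\le K/n$ for $i\ne j$.

(b) For $j\in J\setminus\{i\}$, with probability at least $1/(Kn)$ a step from $i$ goes to $j$, has a high level and makes $(i,j)$ free.

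(c) $Q(\sigma\text{ has no cycle})\ge\exp(-K^4)$.

**Proof.** (a) We have $S(T)\le\exp(-nG(T/2))=o(1)$ and $\int_0^THS=1-S(T)$. Hence $\int_0^T(H-h_i)S\ge1/2$. Chebyshev's inequality for the nondecreasing functions $h_i$ and $H-h_i$, under the measure $S\,d\tau$ of mass at most $T$, gives $q_i\ge(2T)^{-1}\int_0^T h_iS$. As $\omega_{ij}\le(K_1/n)\int_0^T h_iS$, we get $P(i,j)\le2TK_1/n$. Integration over $[T-1,T]$ gives $\omega_{ij}\ge n^{-2}\exp(-TK_1)$, and $q_i\le1$.

(b) Let $J$ consist of the $\lfloor n/(16TK_1)\rfloor$ vertices with smallest $w_j$, and let $w^*=\max_Jw_j$. Below $w^*$ only members of $J$ contribute to $H$, so
$$\int_0^{w^*+\eta}H\le T|J|K_1/n+\eta K_1\le1/8.$$
Under the density proportional to $(H-h_i)S$, the level is therefore high with probability at least $3/4$. The level of a step has this density reweighted by the nondecreasing function $h_i$, which can only increase that probability.

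Given a high level, the step goes to $j$ with probability $h_j/(H-h_i)\ge(\eta/k)^d/(nK_1)$. The entry is then free with probability at least $(\eta/(kT))^d$. Choose $K$ large enough for these estimates.

(c) List $1,\dots,n-1$ as $v_1,\dots,v_{n-1}$ with the members of $J$ first, and let $A_p=\{v_p,\dots,v_{n-1}\}$. By the directed matrix-tree theorem, the required probability is the principal minor of $I-P$ on $A_1$. By Cramer's rule, the ratio of the minors on $A_p$ and $A_{p+1}$ is the probability that the chain started at $v_p$ leaves $A_p$ before returning to $v_p$.

For $p=1$ this is at least $\exp(-K)$. For $p\ge2$, each step leaves $A_p$ with probability at least $\min(p-1,n/K)/(Kn)$ and returns with probability at most $K/n$. So the ratio is at least $\exp(-K^2/\min(p-1,n/K))$. The product of the ratios is at least $\exp(-K-K^2(1+\log n)-K^3)\ge\exp(-K^4)$. ■

Put $\kappa=K^{-2}$. From any vertex, with probability at least $\kappa$, a step lands in $J$, is high and is free. Lemmas 3.1–3.3 also give a **transfer rule**: a property that fails with $Q$-probability at most $\exp(-K^5)$, for every $w$ as above, holds w.o.p. in the actual problem.

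**Lemma 3.4.** There is a polylog $K_2$ such that w.o.p.:

(a) for every $p\ge1$, the tree paths from any $p$ vertices to $n$ together contain at most $K_2\sqrt{np}$ vertices;

(b) every directed tree path with $\ell$ arcs has an increment of norm at most $K_2\sqrt\ell$.

**Proof.** We work under $Q$.

(a) We may assume $p\le n$. Fix the starting vertices and regard $n$ as visited. Follow $\sigma$ from each start in turn, revealing one row per step, until a visited vertex is reached. At most $p$ steps end at a vertex already visited.

Let $M=\lceil K'\sqrt{np}\rceil\ge K'p$, with $K'$ a large polylog, and consider the event that there are at least $2M$ steps. By Chernoff's bound, outside an event of probability $\exp(-\kappa M/8)$, at least $\kappa M/2$ of the first $M$ steps land in $J$. Then at least $\kappa M/2-p\ge\kappa M/4+1$ members of $J$ are visited. Each of the next $M$ steps therefore reaches a visited vertex with conditional probability at least $\kappa M/(4Kn)$. The probability that at most $p$ of them do so is at most $\exp(-\kappa K'^2p/(32K))$.

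For $K'$ large, the sum of these probabilities over all $p$ and all $n^p$ choices of starts is below $\exp(-K^5)$.

(b) Consider one coordinate of the increments. Let $\varphi(i)$ be its mean for a step from $i$. Reversibility gives $\sum_i\mu_i\varphi(i)=0$. Any two rows of $P$ share mass at least $\kappa$, so $\psi=\sum_{p\ge0}P^p\varphi$ is bounded by $2T/\kappa$. It satisfies $\psi-P\psi=\varphi$.

Adding $\psi(j)-\psi(i)$ to the increment of each step $i\to j$ thus gives martingale differences bounded by $5T/\kappa$. By Azuma's inequality, for $K_2$ large, the bound in (b) fails for a given start and length with probability at most $n^{-2}\exp(-K^5)$. A path of $\sigma$ agrees in law with the chain until it repeats a vertex or reaches $n$. Sum over the starts and lengths. ■

By *tree data* we mean $w$, $\sigma$, $\tau$ and the costs of the diagonal and tree entries. The *slack* of an extra arc is
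$$\hat s_{ij}=s_{ij}-\max(0,\tau_i-w_j)\in[0,\bar s_{ij}].$$
A set $B$ of extra arcs is *closed* if the tail of each arc of $B$ lies on the tree path from the head of some arc of $B$ to $n$. Unions of closed sets are closed. The set $B(\pi)$ of extra arcs of an assignment is closed, because consecutive extra arcs on a cycle of $\pi$ are joined by a tree path, possibly of length zero.

**Lemma 3.5.** Fix $\beta\in[n^{1/4},n]$. W.o.p., every closed set $B$ satisfies
$$|B|-\beta\sum_{e\in B}\hat s_e\lesssim1+n/\beta^2.$$

**Proof.** Condition on tree data satisfying Lemmas 3.1 and 3.4. The slacks are independent, and their densities on $[0,1]$ are at most $K_1/n$. Hence $\mathbb E\exp(-\beta\hat s_e)\le2K_1/(n\beta)$.

Choosing first the heads and then the tails, we see that at most $n^p(K_2\sqrt{np})^p/p!$ closed sets have size $p$. With $A=18K_1K_2\sqrt n/\beta$, the sum over nonempty closed sets satisfies
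$$\mathbb E\sum_B\exp\Big(|B|-\beta\sum_{e\in B}\hat s_e\Big)\le\sum_{p\ge1}(A/\sqrt p)^p\le\max_{p\ge1}(4A^2/p)^{p/2}\le\exp(A^2).$$
By Markov's inequality, w.o.p. every term is at most $\exp(A^2+\log^2n)$. ■

**Lemma 3.6.** There is a polylog $K_3$ such that w.o.p. every $y\in\operatorname{conv}Y$ satisfies
$$\|y-y^*\|\le K_3\big(n^{1/4}+n^{3/4}\operatorname{gap}(y)\big).$$

**Proof.** By convexity it suffices to take $y=f(\pi)$. Lemma 3.5 with $\beta=\sqrt n$ gives $|B(\pi)|\lesssim1+\sqrt n\operatorname{gap}(y)$. The cycles of $\pi$ consist of these extra arcs and at most $|B(\pi)|$ tree paths. By Lemma 3.4 each path has an increment of norm $\lesssim n^{1/4}$. The increment of an extra arc $e$ has coordinates of absolute value at most $T+\bar s_e$. This bounds the last $d$ coordinates. For the first, use
$$D_1(y_1-y_1^*)=\operatorname{gap}(y)-\sum_{r\ge2}a_rD_r(y_r-y^*_r).\qquad■$$

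## 4. Linear Relaxation of the RKOA Problem

The outcome set of the linear relaxation is $\operatorname{conv}Y$. We approximate its efficient points by applying disjoint cycles of small reduced cost to a WSOA optimum. Dyer and Frieze (1989) use items of small reduced cost in a similar way for knapsack problems. We keep $\lambda$ fixed through Lemma 4.3.

Let $t=\lceil(\log n)^{C_0}\rceil$, where $C_0=C_0(k)$ will be large, and put
$$L=\lfloor\sqrt n/t\rfloor,\qquad m=\lfloor t^{2/3}\rfloor,\qquad\delta_0=t^3/\sqrt n.$$
Until the end of Lemma 4.3, the exponents hidden in $\lesssim$ do not depend on $C_0$.

A *short cycle* consists of a path $i_0,\dots,i_\ell$ of $\sigma$ with $L\le\ell<2L$ and at least $\kappa L/2$ free arcs, together with an extra arc $(i_\ell,i_0)$ of reduced cost at most $\delta_0$. Its vertices lie in the *segment* $\{i_0,\sigma(i_0),\dots,\sigma^{2L}(i_0)\}$ of $i_0$, where we stop at $n$.

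Let $Z$ be a sum of $\lceil\kappa L/2\rceil$ independent uniform vectors on $[0,\eta/k]^d$. Its coordinates are independent, with unimodal densities bounded by $O(1/(\eta\sqrt{\kappa L}))$. So there is $\rho$ with $\sqrt L\lesssim\rho\le\sqrt L$ such that
$$\Pr(|\theta\cdot Z-b|\le3\rho)\le\kappa^2/4,\qquad d_{TV}(Z,Z+v)\le1/2\tag{4.1}$$
for all unit vectors $\theta$, reals $b$ and vectors $v$ with $|v|\le\rho$. Here $d_{TV}$ is total variation distance.

Lemma 4.1 supplies a new cycle in any required direction.

**Lemma 4.1.** If $C_0$ is large, the following holds w.o.p. For any $m$ segments and any unit vector $\theta\in\mathbb R^d$, some short cycle avoids these segments and has an increment $X$ with $\theta\cdot X\ge\rho$.

**Proof.** Fix $\theta$. First run the stationary chain for $\ell\in[L,2L)$ steps, with total increment $X$. Both endpoints lie in $J$ with probability at least $\kappa^2$. Fewer than $\kappa L/2$ steps are free with probability at most $\exp(-\kappa L/8)$. Conditioning on everything except the side costs of the free entries, (4.1) gives
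$$\Pr(|\theta\cdot X|\le3\rho)\le\kappa^2/4+\exp(-\kappa L/8).$$
Reversal preserves the event that both endpoints lie in $J$, and it negates $X$. Take one further step. With probability at least $\kappa^3/4$ we then have:

(∗) the start lies in $J$, at least $\kappa L/2$ of the first $\ell$ steps are free, $\theta\cdot X>3\rho$, and step $\ell+1$ is high.

Now work under $Q$. Fix the starts of the $m$ segments and reveal their rows. Call a pair $(i_0,\ell)$, $L\le\ell<2L$, *good* if following $\sigma$ gives distinct vertices $i_0,\dots,i_{\ell+1}$ that avoid the segments and $n$, and (∗) holds. Let $\Phi$ be the sum of $\mu_{i_0}/L$ over the good pairs.

Draw $t$ independent pairs with probabilities $\mu_{i_0}/L$ and explore them in turn. Each exploration agrees with a stationary chain until it meets itself, an earlier exploration, a segment or $n$. These sets contain at most $7tL$ vertices. By Lemma 3.3(a), which also gives $\mu_i\le K/n$, such a meeting has probability at most $3L\cdot7tL\cdot K/n\le21K/t\le\kappa^3/8$.

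So each exploration finds a good pair with conditional probability at least $\kappa^3/8$. This gives $\mathbb E(1-\Phi)^t\le\exp(-\kappa^3t/8)$, and hence
$$Q(\Phi<1/t)\le4\exp(-\kappa^3t/8).$$

If $\Phi\ge1/t$, there are at least $nL/(Kt)$ good pairs, and they give distinct extra arcs $(i_\ell,i_0)$. For each of them $\tau_{i_\ell}-w_{i_0}\ge\eta$. Given the tree data, these arcs independently have reduced cost at most $\delta_0$ with probability at least $\delta_0g(\eta)\ge\delta_0/(Kn)$. All of them fail with probability at most $\exp(-t/(2K^2))$.

Sum over the $n^m$ choices of segments and over a $1/n$-net of the unit sphere. For $C_0$ large the total is below $\exp(-K^5)$, so the transfer rule applies. The closing arc and the passage from the net to an arbitrary $\theta$ change $\theta\cdot X$ by $O(T)$, which is less than $2\rho$. ■

Lemma 4.2 is a crude multidimensional relative of the random subset sum theorem of Lueker (1998).

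**Lemma 4.2.** Let $M\ge1$ be an integer and $p\ge M\log^3n$. Let $X_1,\dots,X_p\in\mathbb R^d$ be independent, with $\sum_i|X_i|\le n$ and $d_{TV}(X_i,X_i+v)\le1/2$ whenever $|v|\le\rho$. Then w.o.p. there is a ball of radius $M\rho/2$ in which every point is within $2/n$ of a subset sum.

**Proof.** Let $A_0$ be the ball of radius $1/n$ about the origin, and let $A_i=A_{i-1}\cup(A_{i-1}+X_i)$. Put $\gamma=2^{-d}/(16M)$. Call a set $A$ *stable* if $\operatorname{vol}((A+v)\triangle A)\le4\gamma\operatorname{vol}A$ whenever $|v|\le\rho$.

For $A=A_{i-1}$, let $\Gamma$ be the set of $x$ with $\operatorname{vol}((A+x)\setminus A)\le\gamma\operatorname{vol}A$. Suppose $\Pr(X_i\in\Gamma)>3/4$ and $|v|\le\rho$. Then $\Pr(X_i+v\in\Gamma)>1/4$, so some $x$ and $x+v$ both lie in $\Gamma$. By the triangle inequality for symmetric differences, $A$ is stable.

Consequently an unstable set grows in volume by a factor at least $1+\gamma$ with conditional probability at least $1/4$. All $A_i$ lie in a ball of radius $n+1$, so such growth can occur only $O(M\log n)$ times. By Chernoff's bound, w.o.p. the first half of the vectors produces a stable set $A$ at some stage. Starting afresh, the second half produces a stable set $A'$.

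Let $\mathcal B$ be the ball of radius $M\rho/2$ about the origin. For $v\in2\mathcal B$, stability gives $\operatorname{vol}((A+v)\triangle A)\le4\gamma M\operatorname{vol}A$. By averaging, there is $x\in A$ such that the set of $v\in2\mathcal B$ with $x+v\notin A$ has volume at most $\operatorname{vol}(\mathcal B)/4$. Choose $x'\in A'$ likewise.

For every $u\in\mathcal B$, some $v\in\mathcal B$ therefore has both $x+v\in A$ and $x'+u-v\in A'$. Thus $x+x'+\mathcal B\subseteq A+A'$. ■

**Lemma 4.3.** Let $\delta_1=2t^4/\sqrt n$, with $C_0$ large. W.o.p., for every $y$ with $\operatorname{gap}(y)\ge0$ and $\|y-y^*\|\le2K_3n^{1/4}$, some assignment satisfies $D_r(f_r(\pi)-y_r)\le\delta_1$ for all $r$.

**Proof.** By Lemma 3.4, there is a number $R_1$ with $\rho\le R_1\lesssim\sqrt L$ that w.o.p. bounds the increments of all short cycles. Put $M=\lceil2R_1^2/\rho^2\rceil$ and $p=\lceil M\log^3n\rceil$. Then $p\lesssim1$.

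By Lemma 4.1 there are w.o.p. $p$ disjoint short cycles. Select them by a rule that depends only on the weighted costs and the set of free entries. Condition on this information and on the side costs of the other entries. The $p$ increments are then independent, and each is a copy of $Z$ plus an independent vector. Their norms sum to $O(pLT)\le n$.

By (4.1) and Lemma 4.2, w.o.p. their subset sums approximate within $2/n$ every point of a ball of radius $R_1^2/\rho$. Its center has norm at most $pR_1+1\lesssim n^{1/4}$.

Given $y$, let $v$ be the target $(D_r(y_r-y_r^*))_{r\ge2}$ minus this center. While $|v|>R_1^2/\rho$, use Lemma 4.1 to choose a short cycle disjoint from all previous ones, with $v\cdot X\ge\rho|v|$, and replace $v$ by $v-X$. We have
$$|v-X|^2\le|v|^2-2\rho|v|+R_1^2\le(|v|-\rho/2)^2.$$
So the number of repetitions is $\lesssim n^{1/4}/\sqrt L\lesssim\sqrt t$. For $C_0$ large the total number of cycles stays below $m$, as Lemma 4.1 requires.

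Apply these cycles, together with a suitable subset of the first $p$, to the identity. The resulting assignment has gap at most $m\delta_0$, and $D_r|f_r(\pi)-y_r|\le2/n$ for $r\ge2$. Since $\operatorname{gap}(y)\ge0$, also $D_1(f_1(\pi)-y_1)\le m\delta_0+2d/n\le\delta_1$. ■

We now fix $C_0$ and let the weights vary. Put $\zeta=n^{-3/4}/(2K_3)$.

**Lemma 4.4.** There is a deterministic set $\Lambda$ of positive normalized weights with $|\Lambda|\lesssim n^{3d/4}$ such that every normalized $\lambda'\ge0$ has a *neighbor* $\lambda\in\Lambda$ satisfying $\sum_r|\lambda'_r-\lambda_r|/D_r\le\zeta$.

**Proof.** Let $\phi(v)=v$ for $v\le1$ and $\phi(v)=1+\log v$ for $v\ge1$. Classify the normalized weights by the first index of a largest coordinate and by the values $\lfloor4k\phi(\lambda_r)/\zeta\rfloor$ at the other $d$ indices. There are $O((\log n/\zeta)^d)$ classes. Each nonempty class contains a positive weight, and we put one in $\Lambda$.

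Within a class, each of these $d$ indices contributes at most $\zeta/(2k)$ to the sum, and its $\log D_r$ varies by at most $\zeta/(4k)$. By normalization, the remaining index contributes at most $d\zeta/(2k)$. ■

Let $\mathcal G$ be the event that Lemmas 3.1, 3.6 and 4.3 hold for all $\lambda\in\Lambda$. It holds w.o.p. From now on, when $\lambda'$ is given, $D_r$, $y^*$, $\|\cdot\|$ and gap refer to its neighbor. Write $\operatorname{opt}(\lambda')=\min_{y\in Y}\lambda'\cdot y$. Since $\lambda'_r\le2D_r$, on $\mathcal G$ we have
$$\operatorname{opt}(\lambda')\le\lambda'\cdot y^*\le2knT.\tag{4.2}$$
So for $\xi\ge0$, any vector with $\lambda'\cdot y\le(1+\xi)\operatorname{opt}(\lambda')$ satisfies
$$\operatorname{gap}(y)\le2k\xi nT+\zeta\|y-y^*\|.\tag{4.3}$$
If also $y\in\operatorname{conv}Y$, substituting Lemma 3.6 gives
$$\operatorname{gap}(y)\le n^{-1/2}+4k\xi nT.\tag{4.4}$$
In particular, by Lemmas 3.6 and 3.1, every minimizer $y$ of $\lambda'$ over $\operatorname{conv}Y$ satisfies
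$$\|y-y^*\|\le2K_3n^{1/4},\qquad D_ry_r\ge n/(16T^d)\quad\text{for all }r.\tag{4.5}$$

Put $\varepsilon=16T^d\delta_1/n$, so that $n^{-3/2}\le\varepsilon\lesssim n^{-3/2}$. Let $Y^+=\operatorname{conv}Y+\mathbb R^k_{\ge0}$.

**Lemma 4.5.** On $\mathcal G$, for every $y\in Y^+$ some assignment satisfies $f(\pi)\le(1+\varepsilon)y$.

**Proof.** We may assume that $y$ is a minimal point of $\operatorname{conv}Y$. It then minimizes some normalized $\lambda'\ge0$. Apply (4.5) and Lemma 4.3. ■

## 5. Efficient Solutions of the RKOA Problem

Lemma 5.1 gives the lower bounds, both for the full problem and for the restricted problems of Procedure 2.1. Put $M_0=n^{1-1/k}$.

**Lemma 5.1.** On $\mathcal G$, for $2\le j\le k$ and $l\in[M_0,2M_0]^{k-j}$, the set $E_j(l)$ contains $\gtrsim n^{3(j-1)/2}$ assignments with $f_j\in[M_0,2M_0]$.

**Proof.** Take any $b_2,\dots,b_j\in[M_0,2M_0]$, and put $b_r=l_r/(1+2\varepsilon)$ for $r>j$. Consider the normalized weight whose last $d$ coordinates equal $4Tn^{1/k}$. By Lemma 3.1, its neighbor has $y_r^*\le M_0/2\le b_r$ for all $r\ge2$. Hence there is a least $b_1$ with $b\in Y^+$.

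A supporting hyperplane at $b$ gives a normalized $\lambda'\ge0$ with $\lambda'\cdot b=\operatorname{opt}(\lambda')$. Applying (4.5) to a point of $\operatorname{conv}Y$ below $b$ gives $D_r\gtrsim n^{1/k}$ for $r\ge2$. Therefore $\lambda'_r\gtrsim n^{1/k}$ for $r\ge2$.

Lemma 4.5 gives an assignment with outcome at most $(1+\varepsilon)b$, and it respects the bounds $l$. So some $\pi\in E_j(l)$ has $f(\pi)\le(1+2\varepsilon)b$. The vector $(1+2\varepsilon)b-f(\pi)$ is nonnegative, and by (4.2) its product with $\lambda'$ is at most $4k\varepsilon nT$. Consequently
$$|f_r(\pi)-b_r|\lesssim\varepsilon M_0\qquad(r\ge2).$$

Let $(b_2,\dots,b_j)$ run over a grid in $[5M_0/4,7M_0/4]^{j-1}$ whose spacing is three times this error bound. The resulting assignments are distinct, and there are $\gtrsim\varepsilon^{-(j-1)}$ of them. ■

For the upper bounds, call $u\in\mathbb R^k$ *open* if no outcome satisfies $y<u$. Put $\delta=n^{-1/2}+16k\varepsilon nT$, so that $\delta\lesssim n^{-1/2}$.

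**Lemma 5.2.** On $\mathcal G$, every open $u>0$ has a normalized $\lambda'\ge0$ with $\lambda'\cdot u\le(1+2\varepsilon)\operatorname{opt}(\lambda')$. For its neighbor, every outcome $y\le(1+\varepsilon)u$ has $\operatorname{gap}(y)\le\delta$.

**Proof.** By Lemma 4.5, $u/(1+2\varepsilon)\notin Y^+$. A separating hyperplane gives $\lambda'$. Now apply (4.4) with $\xi=4\varepsilon$. ■

Lemma 5.3 rules out clusters. It is an isolation argument in the spirit of the generalized winner gap of Röglin and Teng (2009). The gain comes from applying it to polylogarithmically many entries in place of all $n^2$.

For $\varepsilon_0>0$, $\lambda\in\Lambda$ and an open $b$, let $\nu(\lambda,b)$ be the number of assignments with gap at most $\delta$ and $D_r(f_r(\pi)-b_r)\le\varepsilon_0$ for all $r$. If $b$ is not open, put $\nu(\lambda,b)=0$.

**Lemma 5.3.** Fix an integer $p\ge1$. There is $\varepsilon_0$ with $n^{-1/2}\lesssim\varepsilon_0\le\delta$, the hidden exponent also depending on $p$, such that for each $\lambda\in\Lambda$ some event $\mathcal G_\lambda$ holds w.o.p. and
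$$\mathbb E\big[\nu(\lambda,b)^p\,\mathbf 1_{\mathcal G_\lambda}\mid y^*\big]\le2\qquad\text{for every }b\in\mathbb R^k.$$

**Proof.** Let $A$ be the set of extra arcs with slack at most $\delta$, and let $B_0$ be the union of its closed subsets. Lemma 3.5 with $\beta=1/(2\delta)$ shows that w.o.p. $|B_0|\le m_0$ for a polylog $m_0$. Let $\mathcal G_\lambda$ be the event that this bound and Lemma 3.1 hold. Condition on the tree data and on $A$. These determine $y^*$ and whether $\mathcal G_\lambda$ holds, and we assume that it does.

Let $\mathcal F$ be the family of assignments with $B(\pi)\subseteq B_0$. It contains every assignment with gap at most $\delta$. Each assignment is determined by $B(\pi)$, because the diagonal and tree entries contain no alternating cycle. Put
$$F(\pi)=\max_rD_r(f_r(\pi)-b_r),\qquad\mathcal N=\Big\{B(\pi):\pi\in\mathcal F,\ F(\pi)\le\min_{\mathcal F}F+\varepsilon_0\Big\}.$$
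If $b$ is open then $F\ge0$. Hence $\nu(\lambda,b)\le|\mathcal N|$ in all cases.

The vectors $z_e$, $e\in B_0$, are independent. Each is uniform on a convex set
$$W_e=\Big\{z\in\prod_r[0,D_r]:o_e\le a\cdot z\le o_e+\delta\Big\},\qquad0\le o_e\le T.$$
Let $\ell_e$ be the length of the interval $\{v\in\mathbb R:z_e+v\mathbf 1\in W_e\}$, where $\mathbf 1=(1,\dots,1)$. Choose
$$\gamma=\frac1{2(k+2)(m_0+1)^{p+1}},\qquad\varepsilon_0=\gamma^3\delta/k.$$

Since $g$ is nondecreasing, $s_e\ge o_e+\gamma\delta$ with probability at least $1-\gamma$. Given such an $s_e$, the slice $\{a\cdot z=s_e\}$ of $W_e$ contains a point with all coordinates at least $\gamma\delta/k$. Shrink the slice toward that point by the factor $1-\gamma$. This shows that, with conditional probability at least $(1-\gamma)^d$, all coordinates of $z_e$ are at least $\gamma^2\delta/k$. In that case $z_e-(\gamma^2\delta/k)\mathbf 1\in W_e$. Therefore
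$$\mathbb E\min(1,2\varepsilon_0/\ell_e)\le(k+2)\gamma.\tag{5.1}$$

A set $B\subseteq B_0$ is *shattered* if each of its subsets is the intersection of $B$ with a member of $\mathcal N$. Fix $B$. Condition on $z_e$ for $e\notin B$ and on the lines $z_e+\mathbb R\mathbf 1$ for $e\in B$. The positions $v_e$ on these lines are independent and uniform on intervals of length $\ell_e$, and
$$F(\pi)=F_0(\pi)+\sum_{e\in B\cap B(\pi)}v_e$$
with $F_0$ now fixed.

Let $F_\emptyset$ and $F_e$ be the minima of $F_0$ over the $\pi\in\mathcal F$ with $B\cap B(\pi)=\emptyset$ and $B\cap B(\pi)=\{e\}$, respectively. If $B$ is shattered, these minima exist and $|F_e+v_e-F_\emptyset|\le\varepsilon_0$ for every $e\in B$. By independence and (5.1), $B$ is shattered with probability at most $((k+2)\gamma)^{|B|}$.

By the Sauer–Shelah lemma, if the largest shattered set has size $j$, then $|\mathcal N|\le\sum_{i\le j}\binom{|B_0|}{i}\le(m_0+1)^j$. Hence
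$$\mathbb E|\mathcal N|^p\le\sum_{j\ge0}(m_0+1)^{pj}\,m_0^j\,((k+2)\gamma)^j\le2.\qquad■$$

A *$\lambda$-box* is a cell of the grid with side $\varepsilon_0/D_r$ in coordinate $r$. We use the following consequence of the definitions:

(∗∗) If an open $u$ lies in a $\lambda$-box with lower vertex $b$, then $\nu(\lambda,b)$ counts every assignment with $f(\pi)\le u$ and gap at most $\delta$.

A *corner* is an open vector that is the coordinatewise maximum of $k$ outcomes, not necessarily distinct. These outcomes are efficient, so there are at most $|E|^k$ corners.

**Lemma 5.4.** The expected number of corners is $\lesssim n^{3d/2}$.

**Proof.** Use Lemma 5.3 with $p=k$. On $\mathcal G$, assign each corner $u$ to a neighbor $\lambda$ given by Lemma 5.2. Its $k$ outcomes have gap at most $\delta$. By Lemma 3.6 they lie within distance $R=K_3(n^{1/4}+n^{3/4}\delta)\lesssim n^{1/4}$ of $y^*$, and so does $u$. With (4.3) this gives
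$$\|u-y^*\|\le R,\qquad0\le\operatorname{gap}(u)\le4k\varepsilon nT+\zeta R\lesssim n^{-1/2}.$$

This region depends only on $\lambda$ and $y^*$. It meets $\lesssim n^{3d/4}$ of the $\lambda$-boxes: there are $\lesssim n^{3/4}$ positions in each of the $d$ side coordinates, and the gap condition then leaves $\lesssim1$ positions in the remaining one.

By (∗∗), a box with lower vertex $b$ contains at most $\nu(\lambda,b)^k$ corners assigned to $\lambda$. By Lemma 5.3, the event $\mathcal G\cap\bigcap_\lambda\mathcal G_\lambda$ therefore contributes $\lesssim|\Lambda|\,n^{3d/4}\lesssim n^{3d/2}$ to the expectation.

The complementary event has probability $n^{-\omega(1)}$. Theorem 4 of Brunsch and Röglin (2015) implies that, for a binary program with $N$ variables and $d+1$ linear objectives with independent uniform coefficients on $[0,1]$, the $q$-th moment of the number of efficient solutions is $O(N^{2dq})$ for fixed $d$ and $q$. Take $N=n^2$ and $q=2k$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(1)$. ■

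Procedure 2.1 selects its bounds adaptively, so we also need an estimate that holds for all bounds at once. We use the geometric grid of Papadimitriou and Yannakakis (2000).

**Lemma 5.5.** Fix $\alpha>0$. With probability tending to one, $|E_j(l)|\le n^{3(j-1)/2+\alpha}$ for all $2\le j\le k$ and all $l\in(0,n]^{k-j}$.

**Proof.** Use Lemma 5.3 with $p>8k/\alpha$. There are at most $n^{4k}$ pairs of a weight $\lambda\in\Lambda$ and a $\lambda$-box meeting $[0,2n]^k$. By Markov's inequality, with probability tending to one all of them have $\nu\le n^{\alpha/2}$. We may also assume $\mathcal G$, and that all costs exceed $n^{-3}$.

Cover $[n^{-3},n]$ by $\lesssim n^{3/2}$ consecutive intervals of the form $[v,(1+\varepsilon)v)$. Their products form cells for the first $j$ objectives. No diagonal of this array has two cells occupied by $E_j(l)$, since a member in the lower cell would dominate one in the upper cell. So $\lesssim n^{3(j-1)/2}$ cells are occupied.

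Let $v$ be the lower vertex of an occupied cell. The vector $u=(v,l)$ is open. Take $\lambda'$ and its neighbor $\lambda$ from Lemma 5.2. All members of $E_j(l)$ in the cell have gap at most $\delta$. Moreover $D_ru_r\lesssim n$ for each $r$. This is immediate if $D_r=1$, and otherwise it follows from $D_r\le2\lambda_r'$ and (4.2). Hence the region between $u$ and $(1+\varepsilon)u$ meets $\lesssim1$ of the $\lambda$-boxes.

For each member $\pi$ in the cell, the vector $(f_1(\pi),\dots,f_j(\pi),l)$ is open, lies in this region and is at least $f(\pi)$. By (∗∗) the cell has $\lesssim n^{\alpha/2}$ members. ■

**Proof of Theorem 2.1.** Lemma 5.1 with $j=k$ gives $|E|\gtrsim n^{3d/2}$ w.o.p. Every efficient outcome is a corner, so Lemma 5.4 gives $\mathbb E|E|\lesssim n^{3d/2}$.

Let $u\in U(Y)$, and let $I$ be the nonempty set of its finite coordinates. By maximality, for each $r\in I$ some outcome equals $u$ in coordinate $r$ and is below $u$ in all others. So the restriction of $u$ to $I$ is a corner of the problem with only the objectives in $I$. There is one such corner if $|I|=1$, and Lemma 5.4 applies if $|I|\ge2$. Summing over $I$ gives $\mathbb E|U(Y)|\lesssim n^{3d/2}$.

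Procedure 2.2 solves $|E|+|U(Y)|$ IPs, so the statements on expectations follow. Markov's inequality gives (a) and (b).

For (c), recall that a call generating $E_j(l)$ makes one recursive call with $l_j=n$ and one with $l_j=f_j(\pi)$ for each $\pi\in E_j(l)$. Counting only the calls whose bounds all lie in $[M_0,2M_0]$, Lemma 5.1 shows that the number of IPs is
$$\gtrsim\prod_{j=2}^kn^{3(j-1)/2}=n^{3k(k-1)/4}.$$
For every fixed $\alpha'>0$, Lemma 5.5 bounds it by $\prod_{j=2}^k(1+n^{3(j-1)/2+\alpha'})$ with probability tending to one. Taking $\alpha'$ small and using (a) proves (c). ■

## 6. Example Problems

For three objectives, Theorem 2.1 gives $n^3$ efficient solutions up to logarithmic factors. Table 6.1 shows the average number of nondominated points of the tri-objective assignment instances of Kirlik and Sayın (2014), as reported by An et al. (2021, Table 2).

**Table 6.1** Nondominated points of tri-objective assignment instances

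| $n$ | 10 | 20 | 30 | 40 | 50 |
|---|---|---|---|---|---|
| Average number | 176.8 | 1860.5 | 6181.3 | 14679.7 | 24916.8 |
| Divided by $n^3$ | 0.177 | 0.233 | 0.229 | 0.229 | 0.199 |

The theorem also gives $|E|^{3/2+o(1)}$ IPs for the recursive method. The example of Özlen and Azizoğlu (2009) has 15 efficient solutions and takes 56 IPs, while $15^{3/2}\approx58$.

These instances are small and have integer costs, so the figures are illustrations and are not covered by the theorem.

## 7. Conclusions

For a fixed number $k$ of objectives and independent costs uniform on $[0,1]$, the assignment problem has $n^{3(k-1)/2}$ efficient solutions up to logarithmic factors, with probability tending to one. On these instances the recursive method solves $|E|^{k/2+o(1)}$ IPs. The search region method is optimal, up to logarithmic factors, among methods that obtain at most one solution from each IP.

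The powers of $\log n$ in our proofs are large, and their true values remain open. Our results count IPs and do not bound the time needed to solve each one. Two further cases deserve study: integer costs with a small range, where many assignments share an outcome, and the asymmetric traveling salesman problem, where the exchanges must also preserve a single tour.
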